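# Under Gaussian Design, Kernel Eigenvalues Predict Learnability to Within One Training Example

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalue theory of kernel regression replaces the design matrix with a Gaussian one and then treats a random quantity as a constant. We determine the error of the second step for every spectrum. Consider Gaussian features with any summable eigenvalues, any number $n$ of examples, and any ridge, including zero when there are more modes than examples. We prove that the expected learnability of every target lies between the predictions for $n-1$ and $n+1$ examples, and that neither shift can be reduced. The Bayes learning curve lies between the predictions for $n$ and $n-1$. The predicted mean-squared error is correct to an optimal relative error $O(1/Q)$ once $Q$, the effective number of partly learned modes, exceeds an absolute constant. In that regime we also find the covariances of the learning transfer matrix, correcting one term of the published formula. The first-order results rest on a new correlation inequality for random projections. All results concern Gaussian design; we do not address which real kernels it describes.

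## 1 Introduction

How many examples does a kernel machine need to learn a given function? The theory of Anonymous (2021), later called eigenlearning (Simon et al., 2023), gives a simple answer. A mode with eigenvalue $\lambda_i$ is learned to the extent $\lambda_i/(\lambda_i+\kappa)$, where $\kappa$ makes these numbers sum to $n$.

The derivation has two approximate steps. First, the design matrix is replaced with a uniformly random one. Second, a random quantity $C^{(\Phi,\phi)}$ is replaced with the constant $\kappa$. The second step is argued for a two-level spectrum and left open in general. It cannot always be justified by concentration, since $C^{(\Phi,\phi)}$ need not even have a finite mean. We show that the resulting formula is nevertheless always accurate, provided its error is measured in examples.

Working under Gaussian design, we prove the following.

- For every spectrum and sample size, the learnability formula is off by at most one example, and this is sharp (Theorem 1). The same holds, with a known sign, for the Bayes learning curve and the mean-squared error of the randomized SVD (Corollary 1).
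- For every finite spectrum and zero ridge, we give the density of $C^{(\Phi,\phi)}$ up to a factor that again amounts to one example (Theorem 2).
- Let $Q$ be the effective number of partly learned modes. When $Q$ exceeds an absolute constant, the formula for expected mean-squared error (MSE) has relative error $O(1/Q)$, uniformly in the spectrum, ridge, target and noise level. We also obtain all covariances of the learning transfer matrix (Theorem 3).

### 1.1 Related work

Learning-curve formulas of this type were derived heuristically by Sollich (1999), Bordelon et al. (2020) and Canatar et al. (2021). They were proved in proportional limits by Dobriban & Wager (2018) and Hastie et al. (2022), among others.

Cheng & Montanari (2024) gave dimension-free bounds under conditions on the spectrum and target, with relative errors $\tilde O(n^{-1/2})$ for the bias and $\tilde O(n^{-1})$ for the variance. Misiakiewicz & Saeed (2024) allow every square-integrable target. For concentrated features, their relative error is $\tilde O(n^{-1/2})$ times an inverse power of the ridge or of a tail sum of eigenvalues. Cheng (2026) treats general spectral filters under a stability condition on the spectrum. These results hold with high probability and allow non-Gaussian features. Ours concern expectations and Gaussian features, but our first-order results need no spectral condition and no large $n$.

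The mean transfer matrix also appears in numerical linear algebra, as the expected projection onto a sketch. Dereziński et al. (2020b) approximate it with relative error $O(r^{-1/2})$ when the stable rank $r$ exceeds $n$ by a constant factor. Dereziński & Rebrova (2024) relate it to the randomized SVD, whose standard error bound is due to Halko et al. (2011). Exact formulas exist for determinantal designs (Dereziński et al., 2020a) and, through Schur functions, for complex Haar designs (Marzetta et al., 2011). For $n=1$ the matrix is the spatial sign covariance, which has a closed form in dimension two and is known to have a flatter spectrum than the covariance (Dürre et al., 2016). We know of no earlier bound that is accurate to a fixed number of examples for all spectra.

We take two ideas from Anonymous (2021): adding a test mode, and differentiating along a rotation of two modes. The latter is also a standard tool for invariant random matrices (Pastur & Vasilchuk, 2000). Our moment estimates use Stein's method. The new ingredients are the correlation inequality in Lemma 1(c) and the density identity in Lemma 2.

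## 2 Theory

### 2.1 A review of the Gaussian design model

Fix $M\le\infty$ positive eigenvalues $\lambda_i$ with finite sum, a sample size $n\ge1$, and a ridge $\delta\ge0$. If $\delta=0$, we assume $M>n$. Let $\Phi$ be an $M\times n$ matrix of independent standard Gaussians with rows $\phi_i^T$, and put

$$\Lambda=\mathrm{diag}(\lambda_i),\qquad K=\Phi^T\Lambda\Phi+\delta I,\qquad T=\Lambda\Phi K^{-1}\Phi^T .$$

The matrix $T$ is the learning transfer matrix. A target $f$ has a square-summable coefficient vector $v$. Its labels are $\Phi^Tv+\sigma\varepsilon$, where $\varepsilon$ is independent of $\Phi$ with mean zero and identity covariance. Kernel regression returns the coefficients

$$\hat v=Tv+\sigma\Lambda\Phi K^{-1}\varepsilon .$$

When $\delta=0$ and $M<\infty$, the matrix $T$ depends only on the column span of $\Phi$. The model is then exactly Equation 8 of Anonymous (2021). It describes a kernel on $M$ points with prescribed eigenvalues and a uniformly random eigenbasis.

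### 2.2 Figures of merit and their predicted values

Changing the sign of a row of $\Phi$ preserves its law. Hence $\mathbb ET$ is diagonal, and $\mathbb E[T_{ij}T_{kl}]=0$ unless the four indices can be split into two equal pairs. The learnabilities and the MSE are

$$\mathcal L_i=\mathbb ET_{ii},\qquad \mathcal L(f)=\frac{\sum_i\mathcal L_iv_i^2}{|v|^2},\qquad \mathcal E(f)=\mathbb E|v-\hat v|^2 .$$

The predictions are built from the decreasing function

$$N(c)=\frac\delta c+\sum_i\frac{\lambda_i}{\lambda_i+c}.$$

Define $\kappa_m$ by $N(\kappa_m)=m$, with $\kappa_0=\infty$, and with $\kappa_M=0$ in the finite ridgeless case. The predicted learnabilities for $m$ examples are

$$L_i(m)=\frac{\lambda_i}{\lambda_i+\kappa_m},\qquad L(f;m)=\frac{\sum_iL_i(m)v_i^2}{|v|^2}.$$

We abbreviate $\kappa=\kappa_n$ and $L_i=L_i(n)$, and set

$$Q=n-\sum_iL_i^2=\frac\delta\kappa+\sum_iL_i(1-L_i). \tag{1}$$

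A mode contributes substantially to $Q$ only when it is partly learned. Throughout, $O(\cdot)$ hides absolute constants only.

### 2.3 Exact results

Each true learnability lies in $(0,1)$, so it can be written uniquely as

$$\mathcal L_i=\frac{\lambda_i}{\lambda_i+C_i}.$$

The heuristic asserts that all the $C_i$ equal $\kappa$. Their differences are governed by

$$\gamma_{ij}=\mathrm{Cov}(T_{ii},T_{jj})+\mathbb E[T_{ij}T_{ji}],\qquad i\ne j .$$

**Lemma 1.** *Let $\delta=0$ and $n+2\le M<\infty$. Then:*

*(a)* $\mathcal L_i\mathcal L_j(C_j-C_i)=(\lambda_j-\lambda_i)\gamma_{ij}$.

*(b)* $\sum_{j\ne i}\gamma_{ij}=\mathcal L_i(1-\mathcal L_i)-2\,\mathrm{Var}(T_{ii})$.

*(c)* $\gamma_{ij}\ge0$.

Property (b) comes from the conservation law $\operatorname{tr}T=n$. Property (c) is the main point. If we average only over rotations of rows $i$ and $j$, the two learnabilities take the form $\lambda/(\lambda+c)$ *exactly*, with the same random $c$. It follows that $\gamma_{ij}$ is the covariance of two decreasing functions of one variable. The proof is in Appendix A.

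**Theorem 1 (One-example theorem).** *In the model of Section 2.1, every mode satisfies*

$$n-\mathcal L_i\ \le\ N(C_i)\ \le\ n+1-\mathcal L_i, \tag{2}$$

*and $C_i\le C_j$ whenever $\lambda_i\le\lambda_j$. Consequently, for every nonzero target,*

$$L(f;n-1)\ \le\ \mathcal L(f)\ \le\ L(f;n+1), \tag{3}$$

*and $\sum_i|\mathcal L_i-L_i|\le2$. Neither shift in (3) can be replaced by a smaller constant.*

For example, suppose we want mode $i$ to reach learnability $p\in(0,1)$, and put $n_*=N\big(\lambda_i(1-p)/p\big)$. Then $n\ge n_*+1$ examples suffice, and $n<n_*-1$ examples do not.

Now draw the target coefficients independently with $v_i\sim\mathcal N(0,\lambda_i)$, and let the noise be Gaussian with variance $\delta$. Kernel regression then returns the posterior mean. Its average error, and the predicted value of that error, are

$$\mathcal E_{\rm Bayes}(n)=\sum_i\lambda_i(1-\mathcal L_i),\qquad \epsilon(m)=\sum_i\lambda_i\big(1-L_i(m)\big).$$

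For $m>0$ we have $\epsilon(m)=m\kappa_m-\delta$. This is the self-consistent approximation of Sollich (1999).

**Corollary 1 (Interlacing learning curves).** *In the model of Section 2.1,*

$$\epsilon(n)\ \le\ \mathcal E_{\rm Bayes}(n)\ \le\ \epsilon(n-1).$$

When $\delta=0$, $\mathcal E_{\rm Bayes}(n)$ is also the expected squared Frobenius error of the randomized SVD with $n$ Gaussian test vectors, for a matrix with singular values $\sqrt{\lambda_i}$. Sort the eigenvalues in decreasing order. For $0\le r\le n-2$, the definition of $\kappa_{n-1}$ gives $n-1\le r+\sum_{i>r}\lambda_i/\kappa_{n-1}$, and so

$$\epsilon(n-1)\le\frac{n-1}{n-1-r}\sum_{i>r}\lambda_i .$$

The right side is the bound of Halko et al. (2011). Corollary 1 implies that bound for every $r$, and determines the error for each individual matrix to within one test vector.

Theorem 1 and Corollary 1 are proved in Appendix B, and their sharpness is shown in Section 3.

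### 2.4 The law of the random constant

The quantity that the heuristic treats as deterministic is

$$C^{(\Phi,\phi)}=(\phi^TK^{-1}\phi)^{-1},$$

where $\phi$ is an independent standard Gaussian vector.

**Theorem 2.** *Let $\delta=0$ and $n<M<\infty$. Then $C^{(\Phi,\phi)}$ has density*

$$g(c)\;c^{-n/2-1}\prod_{i=1}^M(1+\lambda_i/c)^{-1/2},\qquad c>0,$$

*where $g$ is positive and nondecreasing and $g(c)/\sqrt c$ is nonincreasing. If $Q$ exceeds an absolute constant, then*

$$\mathbb EC^{(\Phi,\phi)}=\kappa\big(1+O(1/Q)\big),\qquad \mathrm{Var}\,C^{(\Phi,\phi)}=\frac{2\kappa^2}{Q}\big(1+O(1/Q)\big).$$

The two extreme choices, $g\propto1$ and $g\propto\sqrt c$, differ by replacing $n$ with $n-1$. The variance formula settles the concentration question left open in Appendix F of Anonymous (2021).

### 2.5 Second-order statistics of $T$

**Theorem 3.** *There is an absolute constant $Q_0$ such that the following hold in the model of Section 2.1 whenever $Q\ge Q_0$.*

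*(a) If $i,j,k,l$ can be split into two equal pairs, then*

$$\mathrm{Cov}(T_{ij},T_{kl})=\frac{L_i(1-L_j)L_k(1-L_l)}{Q}\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+O(1/Q)\Big). \tag{4}$$

*Otherwise the covariance is zero.*

*(b) For every target and noise level,*

$$\mathcal E(f)=\big(1+O(1/Q)\big)\left[\frac nQ\sum_i(1-L_i)^2v_i^2+\frac{n-Q}{Q}\,\sigma^2\right]. \tag{5}$$

The bracket in (5) is the usual eigenlearning prediction. Since the error is multiplicative, the result remains informative however small the MSE is.

Equation 13 of Anonymous (2021) has an additional term $-\delta_{ij}\delta_{kl}$ in the parentheses of (4). That term must be dropped. It halves the variance of $T_{ii}$, and it predicts a leading-order anticorrelation between $T_{ii}$ and $T_{jj}$ that does not occur. It does not affect their MSE formula at leading order.

To prove Theorems 2 and 3, we find the density of a $2\times2$ analogue of $1/C^{(\Phi,\phi)}$ (Appendix C), compute its moments (Appendix D), and expand $T$ in terms of it (Appendix E).

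## 3 Examples

The first three examples show that the results are sharp.

**The upper shift.** Take $\delta=0$, with $n+1$ eigenvalues equal to $1$ and one equal to $\eta$. The last mode has learnability $\mathcal L=\mathbb E[\eta u/(1+\eta u)]$, where $u$ is a ratio $\chi^2_n/\chi^2_2$ of independent variables and has infinite mean. As $\eta\to0$, we get $\mathcal L\to0$ and $\mathcal L/\eta\to\infty$. Hence $C=\eta(1-\mathcal L)/\mathcal L\to0$ and $N(C)\to n+1$.

**The lower shift.** Take $M=1$, $\delta=1$ and $n\ge3$. Then $1-\mathcal L_1=\mathbb E(1+\lambda_1\chi^2_n)^{-1}$. As $\lambda_1\to\infty$, we get $C_1\to1/(n-2)$ and $N(C_1)\to n-1$. Both $\mathcal E_{\rm Bayes}(n)$ and $\epsilon(n-1)$ tend to $1/(n-2)$.

**A flat spectrum.** Take $\delta=0$ and $M$ equal eigenvalues, so that $L_i=L=n/M$ and $Q=ML(1-L)$. The lower bound in Corollary 1 is an equality. The entry $T_{11}$ has a beta law, and

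$$\mathrm{Var}\,T_{11}=\frac{2L(1-L)}{M+2},\qquad \mathrm{Cov}(T_{11},T_{22})=-\frac{\mathrm{Var}\,T_{11}}{M-1}.$$

This confirms the correction in (4).

The exact noise error is $\sigma^2n/(M-n-1)$, while the prediction is $\sigma^2n/(M-n)$. At $M=2n$ their ratio is $1+1/(2Q-1)$, so the rate in (5) is optimal. At $M=n+1$ the exact error is infinite, so some lower bound on $Q$ is necessary.

**Decaying spectra.** With no ridge and $\lambda_i=i^{-\alpha}$, $\alpha>1$, we have $Q\sim n/\alpha$, so (5) has relative error of order $1/n$. For $\lambda_i=e^{-i}$, the quantity $Q$ stays bounded. Theorem 3 then gives no asymptotic statement, but Theorem 1 applies unchanged.

## 4 Conclusion

Under Gaussian design, the eigenvalue formula for learnability is correct to within one example for every spectrum. The formula for expected MSE is correct to relative order $1/Q$ once $Q$ is large enough.

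These results also locate the failures of the theory. Suppose a real kernel's learnabilities miss the prediction by more than one example, or its MSE misses by much more than relative order $1/Q$ with $Q$ large. Then the cause must be non-Gaussianity of its eigenfunctions. Turnbull & Simon (2026) report such a case, in which a Gaussian surrogate follows the theory while the true data do not.

## A Proof of Lemma 1

Put $Z=\Phi K^{-1}\Phi^T$ and $P=\Lambda^{1/2}Z\Lambda^{1/2}$. Then $P$ is an orthogonal projection of rank $n$, with $P_{ii}=T_{ii}$ and $P_{ij}^2=T_{ij}T_{ji}$. Thus

$$\gamma_{ij}=\mathbb E[P_{ii}P_{jj}+P_{ij}^2]-\mathcal L_i\mathcal L_j .$$

Relabel so that $(i,j)=(1,2)$. Consider the rotations

$$(\phi_1,\phi_2)\mapsto(\phi_1\cos t+\phi_2\sin t,\ -\phi_1\sin t+\phi_2\cos t),$$

which preserve the law of $\Phi$. Write $\langle\cdot\rangle$ for the average over $t\in[0,2\pi]$ at fixed $\Phi$. The matrix $K_0=\sum_{l>2}\lambda_l\phi_l\phi_l^T$ is almost surely invertible, so all quantities below are smooth in $t$.

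**Property (a).** We have $\dot\phi_1=\phi_2$, $\dot\phi_2=-\phi_1$ and $\dot K=(\lambda_1-\lambda_2)(\phi_1\phi_2^T+\phi_2\phi_1^T)$. Therefore

$$\dot Z_{12}=Z_{22}-Z_{11}+(\lambda_2-\lambda_1)(Z_{11}Z_{22}+Z_{12}^2).$$

The left side averages to zero. Multiplying by $\lambda_1\lambda_2$ gives

$$\lambda_2\langle P_{11}\rangle-\lambda_1\langle P_{22}\rangle=(\lambda_2-\lambda_1)\langle P_{11}P_{22}+P_{12}^2\rangle. \tag{6}$$

Take expectations and subtract $(\lambda_2-\lambda_1)\mathcal L_1\mathcal L_2$ from both sides:

$$\lambda_2\mathcal L_1(1-\mathcal L_2)-\lambda_1\mathcal L_2(1-\mathcal L_1)=(\lambda_2-\lambda_1)\gamma_{12}.$$

This is (a), because $\lambda_i(1-\mathcal L_i)=C_i\mathcal L_i$.

**Property (b).** Since $\sum_{j\ne i}P_{jj}=n-P_{ii}$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}-P_{ii}^2$,

$$\sum_{j\ne i}\gamma_{ij}=(n+1)\mathcal L_i-2\,\mathbb EP_{ii}^2-\mathcal L_i(n-\mathcal L_i)=\mathcal L_i(1-\mathcal L_i)-2\,\mathrm{Var}P_{ii}.$$

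**Property (c).** Let $W$ be the $2\times2$ matrix with entries $\phi_a^TK_0^{-1}\phi_b$, and let $w_1,w_2\ge0$ be its eigenvalues. The rotations act on $W$ by conjugation. After a shift of $t$,

$$\frac{\det K}{\det K_0}=1+\lambda_1W_{11}+\lambda_2W_{22}+\lambda_1\lambda_2w_1w_2=A\cos^2t+B\sin^2t,$$

where

$$A=(1+\lambda_1w_1)(1+\lambda_2w_2),\qquad B=(1+\lambda_1w_2)(1+\lambda_2w_1).$$

We use the classical integral

$$\langle\log(A\cos^2t+B\sin^2t)\rangle=2\log\frac{\sqrt A+\sqrt B}{2}.$$

Since $P_{11}=\lambda_1\partial_{\lambda_1}\log\det K$, differentiating this identity yields

$$\langle P_{11}\rangle=\frac{\lambda_1(\alpha_1w_1+\alpha_2w_2)}{\sqrt A+\sqrt B},\qquad 1-\langle P_{11}\rangle=\frac{\alpha_1+\alpha_2}{\sqrt A+\sqrt B},$$

with $\alpha_1=\sqrt A/(1+\lambda_1w_1)$ and $\alpha_2=\sqrt B/(1+\lambda_1w_2)$.

Put $d_k=\sqrt{(1+\lambda_1w_k)(1+\lambda_2w_k)}$. For both $k=1$ and $k=2$,

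$$\alpha_kd_k=\sqrt{(1+\lambda_2w_1)(1+\lambda_2w_2)}.$$

Hence

$$\frac{\langle P_{11}\rangle}{1-\langle P_{11}\rangle}=\frac{\lambda_1}{c},\qquad\text{where}\quad\frac1c=\frac{w_1/d_1+w_2/d_2}{1/d_1+1/d_2}.$$

The number $c$ is symmetric in $\lambda_1$ and $\lambda_2$. Exchanging the roles of the two modes therefore shows that

$$\langle P_{11}\rangle=\frac{\lambda_1}{\lambda_1+c},\qquad \langle P_{22}\rangle=\frac{\lambda_2}{\lambda_2+c}.$$

The left side of (6) now equals $(\lambda_2-\lambda_1)\langle P_{11}\rangle\langle P_{22}\rangle$. So

$$\langle P_{11}P_{22}+P_{12}^2\rangle=\langle P_{11}\rangle\langle P_{22}\rangle$$

when $\lambda_1\ne\lambda_2$, and by continuity also when $\lambda_1=\lambda_2$. Taking expectations,

$$\gamma_{12}=\mathrm{Cov}\left(\frac{\lambda_1}{\lambda_1+c},\ \frac{\lambda_2}{\lambda_2+c}\right).$$

Both arguments decrease with $c$, so the covariance is nonnegative. ∎

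## B Proofs of Theorem 1 and Corollary 1

**The finite ridgeless case.** Suppose first that $\delta=0$ and $n+2\le M<\infty$. Lemma 1(a) and (c) show that $C_i\le C_j$ whenever $\lambda_i\le\lambda_j$.

By the conservation law $\sum_j\mathcal L_j=n$ and Lemma 1(a),

$$N(C_i)-n=\sum_{j\ne i}\frac{\mathcal L_j(C_j-C_i)}{\lambda_j+C_i}=\sum_{j\ne i}\frac{\lambda_j-\lambda_i}{\lambda_j+C_i}\cdot\frac{\gamma_{ij}}{\mathcal L_i}.$$

By Lemma 1(b) and (c), the weights $\gamma_{ij}/\mathcal L_i$ are nonnegative and sum to at most $1-\mathcal L_i$. Their coefficients satisfy

$$-\frac{\mathcal L_i}{1-\mathcal L_i}=-\frac{\lambda_i}{C_i}\ \le\ \frac{\lambda_j-\lambda_i}{\lambda_j+C_i}\ \le\ 1 .$$

This proves (2).

Next, $L_i-\mathcal L_i$ has the sign of $C_i-\kappa$, which is nondecreasing in $\lambda_i$. So there is a $\lambda_*$ with $(\lambda_i-\lambda_*)(L_i-\mathcal L_i)\ge0$ for every $i$. Summing, and using $\sum_iL_i=\sum_i\mathcal L_i$, gives

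$$\sum_i\lambda_i(1-\mathcal L_i)\ \ge\ \sum_i\lambda_i(1-L_i)=n\kappa. \tag{7}$$

**Passing to the general case.** Given a general problem, form a finite ridgeless one as follows. Keep the first $\min(m,M)$ modes, and append $m$ new modes with eigenvalue $\delta_m/m$, where $\delta_m=\delta+1/m$.

By the law of large numbers, the new kernel matrix converges almost surely to $K$ as $m\to\infty$. For fixed original modes $i,j$, the entry $T_{ij}$ converges almost surely and is bounded by $\sqrt{\lambda_i/\lambda_j}$. So all joint moments of these entries converge, and so does $C_i$. The functions $N$ converge locally uniformly on $(0,\infty)$, and $\kappa$, $L_i$ and $Q$ converge as well.

Thus (2) and the ordering of the $C_i$ pass to the limit. The appended modes contribute at most $\delta_m$ to the left side of (7). Dominated convergence then gives $\mathcal E_{\rm Bayes}(n)\ge n\kappa-\delta=\epsilon(n)$.

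**Consequences.** Equation (2) gives $\kappa_{n+1}\le C_i\le\kappa_{n-1}$, that is,

$$L_i(n-1)\le\mathcal L_i\le L_i(n+1).$$

Summing with weights $v_i^2$ proves (3). Summing with weights $\lambda_i$ proves the upper bound in Corollary 1. Finally, each of the sums $\sum_i[L_i(n+1)-L_i(n)]$ and $\sum_i[L_i(n)-L_i(n-1)]$ is at most $1$. Hence $\sum_i|\mathcal L_i-L_i|\le2$. ∎

## C The density of one or two test modes

Let $J$ be a finite set of more than $n$ modes, and let $k\in\{1,2\}$ with $k\le n$. Let $\Psi$ be an independent $k\times n$ standard Gaussian matrix. Define

$$G=\Big(\sum_{l\in J}\lambda_l\phi_l\phi_l^T\Big)^{-1},\qquad W=\Psi G\Psi^T,\qquad \zeta_l=\Psi G\phi_l .$$

Note that $\sum_l\lambda_l\zeta_l\zeta_l^T=W$.

Almost surely $W$ has distinct positive eigenvalues $w_a=e^{y_a}$. We order them decreasingly and write $f_a$ for the unit eigenvectors. Put

$$\ell_l(y)=\frac{\lambda_le^y}{1+\lambda_le^y},\qquad \nu(y)=\sum_{l\in J}\ell_l(y),\qquad \theta_a=\sum_{l\in J}\frac{\lambda_l(f_a^T\zeta_l)^2}{w_a}\,\ell_l(y_a).$$

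The weights in $\theta_a$ sum to one, so $0\le\theta_a\le1$.

**Lemma 2.** *The vector $y$ has a positive, locally Lipschitz density $p$, on $\mathbb R$ if $k=1$ and on $\{y_1>y_2\}$ if $k=2$. Almost everywhere,*

$$2\,\partial_a\log p=n-\nu(y_a)-k\,\mathbb E[\theta_a\mid y]+\sum_{b\ne a}\coth\frac{y_a-y_b}{2}. \tag{8}$$

*Proof.* Fix $l\in J$, and write $\zeta=\zeta_l$, $z_l=\phi_l^TG\phi_l$ and $S=I+\lambda_lW$. Let $D_b$ denote the derivative along the rotation of the $b$-th row $\psi_b^T$ of $\Psi$ with $\phi_l^T$, so that $D_b\psi_b=\phi_l$ and $D_b\phi_l=-\psi_b$. Because $|J|>n$, the matrix $G$ almost surely exists along the whole rotation. Direct differentiation gives

$$\begin{aligned}
D_bW&=Se_b\zeta^T+\zeta e_b^TS,\\
D_b\zeta&=z_lSe_b-We_b+\lambda_l(e_b^T\zeta)\zeta,\\
D_bS^{-1}&=-\lambda_l\big(e_b\zeta^TS^{-1}+S^{-1}\zeta e_b^T\big).
\end{aligned}$$

Let $H(W)$ be a smooth symmetric-matrix-valued function with compact support in the positive definite cone, and let $H'[\cdot]$ be its derivative. The product rule gives

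$$\begin{aligned}
\sum_bD_b\big(\lambda_le_b^TS^{-1}H\zeta\big)={}&\lambda_lz_l\operatorname{tr}H-\operatorname{tr}(\lambda_lWS^{-1}H)-k\lambda_l^2\,\zeta^TS^{-1}H\zeta\\
&+\lambda_l\sum_be_b^TH'[e_b\zeta^T+\zeta e_b^T]\zeta .
\end{aligned}\tag{9}$$

In the third term, differentiating $\zeta$ contributes $+1$ to the coefficient and differentiating $S^{-1}$ contributes $-(k+1)$. In the last term we used $\sum_b(S^{-1}e_b)(Se_b)^T=I$.

All terms are bounded, since $\lambda_l\zeta\zeta^T\preceq W$ and $\lambda_lz_l\le1$. By rotation invariance, (9) has expectation zero.

Now take $H=h(y)f_af_a^T$, with $h$ smooth and compactly supported in the stated domain, and sum (9) over $l$. As $\sum_l\lambda_lz_l=n$, the first three terms sum to $h\,(n-\nu(y_a)-k\theta_a)$. As $\sum_l\lambda_l\zeta_l\zeta_l^T=W$, the last term sums to

$$\sum_{b,c}w_c\,f_b^TH'[f_bf_c^T+f_cf_b^T]f_c=2\,\partial_ah+h\sum_{b\ne a}\frac{w_a+w_b}{w_a-w_b}.$$

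Here we used first-order perturbation theory for the eigenvalues and eigenvectors of $W$.

Let $g_a$ denote the right side of (8). We have shown that $\mathbb E[2\,\partial_ah+hg_a]=0$ for every such $h$. Thus the law $\mu$ of $y$ satisfies $2\,\partial_a\mu=g_a\mu$ in the sense of distributions, with $g_a$ locally bounded.

Mollifications $\mu_\eta$ therefore satisfy $|\nabla\mu_\eta|\le A\mu_\eta$ on each compact subset, with $A$ independent of small $\eta$. The domain is connected. By Grönwall's inequality and passage to the limit, $\mu$ has a positive density with a locally Lipschitz logarithm, and (8) follows. ∎

## D Moments of two test modes

**Lemma 3.** *In the setting of Appendix C with $k=2$, suppose that $|\nu(0)-n|\le2$ and $|\nu'(0)-Q|\le1$, where $Q$ exceeds a sufficiently large absolute constant. Then $Y=\log W$ satisfies:*

*(a)* $\mathbb E\big[\|Y\|^re^{20\|Y\|}\big]=O(Q^{-r/2})$ *for* $0\le r\le8$.

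*(b)* $\mathbb EY_{ab}=O(Q^{-1})$, *and every cubic monomial in the entries of $Y$ has mean* $O(Q^{-2})$.

*(c)* $\mathbb E[Y_{ab}Y_{cd}]=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/Q+O(Q^{-2})$.

The conditions $n\ge2$ and $|J|>n$ follow from the other hypotheses, since $\nu'(0)\le\min\{\nu(0),\,|J|-\nu(0)\}$.

*Proof.* Put $s=y_1+y_2$ and $\Delta=y_1-y_2$. The law of $W$ is invariant under orthogonal conjugation, so

$$Y=\frac s2I+\frac\Delta2\begin{pmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{pmatrix}, \tag{10}$$

with $\alpha$ uniform and independent of $(s,\Delta)$. We write $R=O_2(\eta)$ to mean $(\mathbb ER^2)^{1/2}=O(\eta)$.

**Property (a).** Each $\ell_l$ is a logistic function, so $|\nu''|\le\nu'$ and $|\nu'''|\le\nu'$. In particular,

$$e^{-|y|}\le\nu'(y)/\nu'(0)\le e^{|y|}.$$

Let $V(y)=\frac12\int_0^y(\nu(t)-\nu(0))\,dt$. Then $V(y)\ge c_0Q\min(y^2,|y|)$ for an absolute $c_0>0$, and $V(y)=O(Qy^2)$ for $|y|\le1$. By Lemma 2,

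$$p(y)\ \propto\ \sinh(\Delta/2)\,e^{-V(y_1)-V(y_2)-U(y)},$$

where $U$ has partial derivatives in $[-1,2]$. We normalize $U(0)=0$.

The integral of the right side is at least a constant times $Q^{-3/2}$, as one sees from the region $\|Y\|\le Q^{-1/2}$. Its integral against $\|Y\|^re^{20\|Y\|}$ is $O(Q^{-(r+3)/2})$ once $Q$ is large enough. This proves (a).

The density vanishes at $\Delta=0$ and decays exponentially. We may therefore integrate (8) by parts against polynomials, with no boundary terms.

**The terms $\theta_a$.** Let $\mathcal G$ be the $\sigma$-algebra generated by the rows in $J$. Define

$$F=G\Big(\sum_l\lambda_l\ell_l(0)\phi_l\phi_l^T\Big)G,\qquad X=\Psi F\Psi^T,\qquad \beta=\operatorname{tr}F .$$

Then $0\preceq F\preceq G$, and $\beta$ is $\mathcal G$-measurable.

Since $|\ell_l(y)-\ell_l(0)|\le|y|/4$, the number $\theta_a$ is within $|y_a|/4$ of $f_a^TXf_a/w_a$. The latter lies in $[0,1]$, so it is within $|w_a-1|$ of $f_a^TXf_a$. Moreover,

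$$\mathbb E\big[\|X-\beta I\|_F^2\mid\mathcal G\big]=6\operatorname{tr}F^2\le6\operatorname{tr}G^2=6\,\mathbb E[W_{12}^2\mid\mathcal G].$$

By (a), it follows that $\theta_a=\beta+O_2(Q^{-1/2})$. In particular $\beta=O_2(1)$.

Taylor expansion of $\nu$, together with (a), now gives

$$n-\nu(y_a)-2\theta_a=-Qy_a+\rho-\tfrac12\nu''(0)y_a^2+O_2(Q^{-1/2}). \tag{11}$$

Here $\rho=n-\nu(0)-2\beta$ is $\mathcal G$-measurable, $\rho=O_2(1)$, and $\nu''(0)=O(Q)$.

**Property (b).** Add the identities (8) for $a=1,2$, so that the hyperbolic terms cancel, and integrate against a polynomial $h$. By (11),

$$Q\,\mathbb E[sh]=2\,\mathbb E[(\partial_1+\partial_2)h]+\mathbb E\Big[h\Big(2\rho-\tfrac14\nu''(0)(s^2+\Delta^2)\Big)\Big]+O\big(Q^{-1/2}\|h\|_{L^2}\big). \tag{12}$$

The factor multiplying $h$ in the middle term is $O_2(1)$. Taking $h=1$, then $h=\Delta^2$, then $h=s^2$, we obtain

$$\mathbb Es=O(Q^{-1}),\qquad \mathbb E[s\Delta^2]=O(Q^{-2}),\qquad \mathbb Es^3=O(Q^{-2}).$$

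By (10), the average over $\alpha$ of any cubic monomial is a combination of $s^3$ and $s\Delta^2$. This proves (b).

**Property (c).** Subtract the two identities (8) and integrate against $\Delta$. The term $\rho$ cancels, leaving

$$Q\,\mathbb E\Delta^2=4+2\,\mathbb E[\Delta\coth(\Delta/2)]-\tfrac12\nu''(0)\,\mathbb E[s\Delta^2]+O(Q^{-1})=8+O(Q^{-1}). \tag{13}$$

Taking $h=s$ in (12) gives

$$Q\,\mathbb Es^2=4+2\,\mathbb E[s\rho]+O(Q^{-1}).$$

To bound $\mathbb E[s\rho]$, let $\xi=\|\operatorname{tr}G-1\|_{L^2}$. We have $s=\operatorname{tr}W-2+O_2(Q^{-1})$ and $\mathbb E[\operatorname{tr}W\mid\mathcal G]=2\operatorname{tr}G$. Hence $\mathbb E[s\rho]=O(\xi+Q^{-1})$, and

$$Q\,\mathbb Es^2=4+O(\xi+Q^{-1}). \tag{14}$$

Given $\mathcal G$, the entries $W_{11}$ and $W_{22}$ are independent with mean $\operatorname{tr}G$. Expanding $W=e^Y$ and using (a), (b) and (10),

$$\xi^2=\mathbb E[(W_{11}-1)(W_{22}-1)]=\mathbb E[Y_{11}Y_{22}]+O(Q^{-2})=\tfrac14\mathbb Es^2-\tfrac18\mathbb E\Delta^2+O(Q^{-2}).$$

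By (13) and (14), this says $\xi^2=O(\xi Q^{-1}+Q^{-2})$. Therefore $\xi=O(Q^{-1})$.

We conclude that $\mathbb Es^2=4/Q+O(Q^{-2})$ and $\mathbb E\Delta^2=8/Q+O(Q^{-2})$. Substituting into (10) proves (c). ∎

## E Proofs of Theorems 2 and 3

In a ridgeless problem we may rescale the eigenvalues so that $\kappa=1$. We do so whenever we apply Lemma 3.

### E.1 Proof of Theorem 2

Apply Lemma 2 with $k=1$ and with $J$ the set of all modes. Then $C^{(\Phi,\phi)}=e^{-y}$, and integrating (8) gives

$$p(y)=e^{ny/2}\prod_i(1+\lambda_ie^y)^{-1/2}\,e^{-U(y)},\qquad 0\le U'\le\tfrac12 .$$

The stated density follows with $g(c)=e^{-U(-\log c)}$.

For the moments, take $k=2$ with the same $J$, so that $\nu(0)=n$ and $\nu'(0)=Q$. Then $C^{(\Phi,\phi)}$ has the law of $1/W_{11}$. Since $W_{11}\ge e^{-\|Y\|}$,

$$1/W_{11}=1-Y_{11}+\Pi(Y)+O\big(\|Y\|^3e^{4\|Y\|}\big),$$

where $\Pi$ is a fixed homogeneous quadratic polynomial. Lemma 3 gives mean $1+O(Q^{-1})$ and variance $2/Q+O(Q^{-2})$. ∎

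### E.2 Proof of Theorem 3(a)

Suppose first that $\delta=0$ and $M<\infty$. A covariance that is not zero by sign symmetry involves at most two distinct modes. Choose a pair $\mathcal I$ of modes containing them, let $J$ be its complement, and let $\Psi$ consist of the rows in $\mathcal I$.

With $\tau_a=L_a(1-L_a)$, we have

$$\nu(0)=n-\sum_{a\in\mathcal I}L_a,\qquad \nu'(0)=Q-\sum_{a\in\mathcal I}\tau_a ,$$

so Lemma 3 applies.

By the Woodbury identity, the $\mathcal I\times\mathcal I$ block of $Z$ is $Z_{\mathcal I}=(W^{-1}+\Lambda_{\mathcal I})^{-1}\preceq W$. Put $R=(I+\Lambda_{\mathcal I})^{-1}$ and $\Gamma=W^{-1}-I$. The resolvent identity gives

$$Z_{\mathcal I}=R+R\,\Xi\,R,\qquad \Xi=-\Gamma+\Gamma R\Gamma-\Gamma R\Gamma Z_{\mathcal I}\Gamma .$$

As $\|R\|\le1$, expanding $\Gamma=e^{-Y}-I$ yields

$$\Xi=Y+\big(YRY-\tfrac12Y^2\big)+O\big(\|Y\|^3e^{4\|Y\|}\big).$$

By Lemma 3,

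$$\mathbb E\,\Xi_{ab}=O(Q^{-1}),\qquad \mathbb E[\Xi_{ab}\Xi_{cd}]=\frac{\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}{Q}+O(Q^{-2}).$$

Since $\lambda_aR_{aa}=L_a$ and $R_{bb}=1-L_b$, we have the exact relation

$$T_{ab}=L_a\delta_{ab}+L_a(1-L_b)\,\Xi_{ab}.$$

This proves (4). It also gives $1-T_{aa}=(1-L_a)(1-L_a\Xi_{aa})$, and hence

$$\mathbb E(1-T_{aa})^2=(1-L_a)^2\big(1+O(Q^{-1})\big). \tag{15}$$

All constants are absolute. The approximation of Appendix B therefore extends (4) and (15) to every problem in Section 2.1, after a slight increase of $Q_0$. ∎

### E.3 Proof of Theorem 3(b)

Sign symmetry and the independence of the noise remove all cross terms:

$$\mathcal E(f)=\sum_jv_j^2\Big[\mathbb E(1-T_{jj})^2+\sum_{i\ne j}\mathbb ET_{ij}^2\Big]+\sigma^2\,\mathbb E\|\Lambda\Phi K^{-1}\|_F^2 .$$

By (4) and (15), the bracket equals

$$\big(1+O(Q^{-1})\big)(1-L_j)^2\Big[1+\frac1Q\sum_{i\ne j}L_i^2\Big]=\big(1+O(Q^{-1})\big)(1-L_j)^2\,\frac{n-L_j^2}{Q},$$

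where we used (1). Since $n\ge Q$, replacing $n-L_j^2$ with $n$ changes this by a factor $1+O(Q^{-1})$.

For the noise term, append a mode $0$ with eigenvalue $\eta$ and an independent Gaussian row $\phi_0^T$. In the enlarged problem, the Sherman–Morrison formula gives

$$T_{i0}=\frac{\lambda_i\phi_i^TK^{-1}\phi_0}{1+\eta\,\phi_0^TK^{-1}\phi_0},$$

where $K$ is the original kernel matrix. Apply (4) to $T_{i0}$ and let $\eta\downarrow0$. The predicted quantities converge to their original values, and $L_0\to0$. By monotone convergence,

$$\mathbb E|\lambda_iK^{-1}\phi_i|^2=\frac{L_i^2}{Q}\big(1+O(Q^{-1})\big).$$

Summing over $i$ and using (1) gives $\big(1+O(Q^{-1})\big)(n-Q)/Q$. All contributions to $\mathcal E(f)$ are nonnegative, so their relative errors combine to give (5). ∎
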